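# The Price of Convexity in Causal Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal regularization bounds the risk of a linear predictor in unseen environments by means of the difference between its risks in two training environments. This difference is convex only when the environments are aligned. Berarducci, Lembo, Vinciotti and Wit (2026) restore convexity with a matrix absolute value and prove consistency for a fixed number $p$ of covariates. We determine what this step costs when $p$ grows.

Suppose that the two Gram matrices differ by a matrix of rank at most $r$, for a fixed $r\ge2$. Assume bounded fourth moments and a bounded stationary point at which the two risks agree. Then the convexified risk difference of a given predictor can be estimated uniformly consistently from $n$ observations per environment if and only if $n/p^{1-1/(2r)}\to\infty$. The plug-in estimator needs $n/p\to\infty$, whereas aligned environments need only $n\to\infty$. The lower bound holds for every uniformly bounded convex majorant of the risk difference that is exact for aligned environments. It already holds for Gaussian data with a known causal parameter and a single non-convex direction.

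Up to a logarithmic factor, the same sample size is necessary and sufficient to match the worst-case risk of the best $\ell_1$-bounded predictor. In a Gaussian model without a rank constraint, we also find the smallest limiting estimation error that any such convexification can have when $p^{1-1/k}\ll n\ll p^{1-1/(k+1)}$.

## 1 Introduction

A predictor fitted in a few environments is often used in others. Robust methods attach to each predictor a worst-case risk over a class of unseen distributions and then minimize it. Because the class is built from population moments, this guarantee must itself be estimated. When covariates outnumber observations, as they can in gene perturbation experiments, it is not clear that this is possible.

Causal Dantzig (Rothenhäusler et al., 2019), anchor regression (Rothenhäusler et al., 2021) and DRIG (Shen et al., 2023) all exploit additive shifts between environments. Causal regularization (Kania and Wit, 2022) compares an observational environment with a shifted one. Its worst-case risk is a linear combination of the two training risks. For Gaussian data it can be estimated at rate $\sqrt{\log p/n}$, uniformly over an $\ell_1$-ball. If the two environments are shifted in different directions, the risk difference is no longer convex. One can then work with a non-convex objective, as Wang et al. (2024) do to identify the causal parameter. A worst-case squared-error risk, however, is always convex. Berarducci et al. (2026) recover one by replacing the eigenvalues of the Gram matrix difference with their absolute values.

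We show how far their estimator can be improved, and that no other convexification lowers the sample size needed for consistency. Under the moment and invariance conditions of Definition 1, the sample sizes are as follows.

| Gram matrix difference | Evaluating the guarantee | Competing with the $\ell_1$-ball |
|---|---|---|
| positive semidefinite, or rank one | $n\gg1$ suffices | $n\gg\log p$ suffices |
| rank at most $r$, for fixed $r\ge2$ | possible if and only if $n\gg p^{1-1/(2r)}$ | needs $n\gg p^{1-1/(2r)}$; an extra factor $\log p$ suffices |

The first row is elementary and the second is new. One shift direction in each environment already raises the requirement to $p^{3/4}$. The exponent approaches one as the first environment gains further directions, even if the second keeps only one.

The closest earlier work is that of Kong and Valiant (2017, 2018), whose moment estimators we adapt. For the unexplained variance in regression, they show that error $\epsilon$ requires $p^{1-O(\sqrt\epsilon)}$ observations. That bound leaves a constant in the exponent unspecified and has no rank restriction. Lower bounds by moment matching go back to Lepski et al. (1999) and Cai and Low (2011). They have been developed for functions of the spectrum by Thépaut and Verzelen (2021) and, for quantum states, by Fanizza et al. (2026).

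Our argument has two new ingredients. The first is a prior on perturbations of bounded rank that hides the $(k+1)$-th spectral moment up to the exact order $p^{k/(k+1)}$. For $k=1$ this is the familiar $\sqrt p$ threshold (Dicker, 2014; Verzelen and Gassiat, 2018). The second is a comparison that uses convexity in place of a formula for the quantity being estimated.

Section 2 describes the setting and gives the upper bounds. Section 3 gives the lower bounds, an example, and the best convexification below the threshold. Proofs are in the appendices.

## 2 Robust prediction with many covariates

### 2.1 Observed environments

For $e\in\{e_1,e_2\}$, let $\xi^e=(X^e,Y^e)\in\mathbb R^{p+1}$ have second moment matrix
$$M_e=\begin{bmatrix}G_e&Z_e\\ Z_e^t&S_e\end{bmatrix}.$$
With $\bar\beta=(\beta,-1)$, the risk is $R_e(\beta)=\bar\beta^tM_e\bar\beta$. The subscripts $+$ and $\Delta$ denote the sum and difference over $e_1,e_2$. The environments are *aligned* if $G_\Delta\succeq0$.

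We observe independent samples of size $n=n(p)$ from the two environments. Limits are taken as $p\to\infty$, and $a\ll b$ means $a/b\to0$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. Functions of symmetric matrices act on eigenvalues, so that $D=D_+-D_-$ and $|D|=D_++D_-$.

**Definition 1 (Admissible pairs).** Fix $\kappa\ge75$. The class $\mathcal P_r$ consists of the pairs of environments such that

1. $\mathbb E(a^t\xi^e)^4\le\kappa\|a\|^4$ for all $a$ and both $e$;
2. $\|G_\Delta\|\le1$ and $\operatorname{rank}G_\Delta\le r$;
3. some $\beta^\star$ with $\|\beta^\star\|\le1$ satisfies $G_\Delta\beta^\star=Z_\Delta$ and $R_\Delta(\beta^\star)=0$.

The two equations in condition 3 hold at the causal parameter of a linear structural equation model with additive shifts on the covariates. Together they say that $M_\Delta\bar\beta^\star=0$. Hence
$$R_\Delta(\beta)=u^tG_\Delta u,\qquad u=\beta-\beta^\star .$$

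### 2.2 Convexified risk differences

Berarducci et al. (2026) define $R_\Delta^+(\beta)=u^t|G_\Delta|u$. They prove that
$$W_\gamma(\beta)=\tfrac12R_+(\beta)+\tfrac\gamma2R_\Delta^+(\beta)$$
is the worst-case risk over a class of distributions with bounded second moment matrices. Our lower bound uses only three properties of $R_\Delta^+$.

**Definition 2 (Convexification).** A *convexification* $F$ assigns measurably to each admissible pair $P$, in each dimension, a function $F_P:\mathbb R^p\to\mathbb R$ such that

1. $F_P$ is convex and $F_P\ge R_\Delta$;
2. $F_P=R_\Delta$ if the environments are aligned;
3. $F_P(\beta)\le K$ for $\|\beta\|\le2$, where $K$ depends on neither $P$ nor $p$.

It is *spectral* if $F_P(\beta)=u^t\phi(G_\Delta)u$ for a fixed continuous $\phi\ge0$ on $[-1,1]$ with $\phi(x)=x$ for $x\ge0$.

The choice $\phi(x)=|x|$ gives $R_\Delta^+$. A general convexification need not be quadratic, continuous in $P$, or equivariant under rotations.

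**Definition 3 (Evaluation error and regret).** For a class $\mathcal A$ of pairs, put
$$\operatorname{Err}(F,\mathcal A)=\inf_{\widehat F}\ \sup_{P\in\mathcal A}\ \sup_{\|\beta\|\le1}\mathbb E_P\big|\widehat F(\beta)-F_P(\beta)\big| ,$$
where $\widehat F$ is any measurable function of $\beta$ and the data. For fixed $\gamma>0$, the regret of an estimator $\widehat\beta$ is
$$\operatorname{Reg}_P(\widehat\beta)=\mathbb E_PW_\gamma(\widehat\beta)-\min_{\|\beta\|_1\le1}W_\gamma(\beta).$$

An $\ell_1$-ball is a standard benchmark for prediction when $p>n$ (Greenshtein and Ritov, 2004).

### 2.3 Finite-sample robust prediction

Let $\mathbb G_\Delta$ and $\mathbb Z_\Delta$ be the empirical moment differences. The plug-in estimator of Berarducci et al. (2026) is
$$\mathbb R_\Delta^+(\beta)=(\beta-\widehat\beta^\star)^t|\mathbb G_\Delta|(\beta-\widehat\beta^\star),\qquad \widehat\beta^\star=\mathbb G_\Delta^\dagger\mathbb Z_\Delta .$$
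It needs $n\gg p$ even when the environments coincide.

**Proposition 1 (Bias of the plug-in estimator).** *Let $\xi^e\sim\mathcal N(0,I_{p+1})$ in both environments, so that $R_\Delta^+=0$. For every unit vector $\beta$,*
$$\mathbb E\,\mathbb R_\Delta^+(\beta)\ge c\min\{1,\sqrt{p/n}\},$$
*where $c>0$ is an absolute constant.*

The proof is in Appendix A. To do better, we estimate powers of $G_\Delta$ without bias. Put $J=\operatorname{diag}(I_p,0)$ and $\mathbb M_i=\xi_i^{e_1}(\xi_i^{e_1})^t-\xi_i^{e_2}(\xi_i^{e_2})^t$, and define
$$\widehat N_j=\frac{(n-j)!}{n!}\sum_{i_1,\dots,i_j\ \text{distinct}}\mathbb M_{i_1}J\,\mathbb M_{i_2}\cdots J\,\mathbb M_{i_j}.$$
Its mean is $N_j=M_\Delta(JM_\Delta)^{j-1}$. Since $M_\Delta\bar\beta^\star=0$,
$$\bar\beta^tN_j\bar\beta=u^tG_\Delta^ju\qquad(j\ge1).\tag{1}$$
These moments can therefore be estimated without knowing $\beta^\star$.

**Proposition 2 (Variance of the moment estimators).** *For every admissible pair, all $n\ge j$ and all unit vectors $a,a'$,*
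$$\mathbb E\big(a^t(\widehat N_j-N_j)a'\big)^2\le C_{j,\kappa}\sum_{l=1}^j\frac{p^{l-1}}{n^l}.$$

This is a two-sample version of a bound of Kong and Valiant (2018). A proof is included in Appendix B. The right-hand side tends to zero when $n\gg p^{1-1/j}$. As in the classical method of moments, $2r$ moments determine $r$ eigenvalues and their weights, which leads to the next result.

**Theorem 1 (Sufficient sample size).** *Fix $r\ge1$ and $\gamma>0$.*

1. *If $n\gg p^{1-1/(2r)}$, then $\operatorname{Err}(F,\mathcal P_r)\to0$ for every spectral convexification $F$.*
2. *If $n\gg p^{1-1/(2r)}\log p$, then some estimator with $\|\widehat\beta\|_1\le1$ satisfies $\sup_{P\in\mathcal P_r}\operatorname{Reg}_P(\widehat\beta)\to0$.*

The proof is in Appendix C. If the environments are aligned or $G_\Delta$ has rank one, then $R_\Delta^+=|R_\Delta|$. Only $\widehat N_1$ is then needed, and the same proof gives the first row of the table in Section 1.

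## 3 Convexity as a limit to estimation

### 3.1 Structural model and indistinguishable environments

All lower bounds use the following model. Write $v_0=(1,0,\dots,0)^t$.

**Definition 4 (Gaussian additive shifts).** For a symmetric matrix $D$ with $\|D\|\le1$, the pair $Q_D$ is given by
$$Y^e=\varepsilon_Y,\qquad X^e=Y^ev_0+\varepsilon_X+A^e,$$
where $\varepsilon_Y\sim\mathcal N(0,1)$, $\varepsilon_X\sim\mathcal N(0,2I-D_-)$, $A^{e_1}\sim\mathcal N(0,D_+)$ and $A^{e_2}\sim\mathcal N(0,D_-)$ are independent. Let $\mathcal Q$ be the set of these pairs. Let $\mathcal Q_r$ be the subset in which $D$ has rank at most $r$ and at most one negative eigenvalue.

Here $G_\Delta=D$, and the causal parameter $\beta^\star=0$ is known. Since $\|M_e\|\le5$, we have $\mathcal Q_r\subset\mathcal P_r$.

Let $\Xi$ be the $n\times p$ matrix with rows $(X_i^{e_1}-Y_i^{e_1}v_0)/\sqrt2$. These rows are independent $\mathcal N(0,I+D/2)$. The responses and the second sample are independent of $\Xi$, and their law does not depend on $D$. We may therefore regard $\Xi$ as the data and allow randomized estimators.

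For a measure $\mu$, write $m_j(\mu)=\int x^jd\mu$.

**Proposition 3 (Indistinguishable shifts of bounded rank).** *Fix $k\ge1$ and $L>0$, and let $n=\lceil Lp^{k/(k+1)}\rceil$. For each finitely supported probability measure $\mu$ on $(-1,1)$ and all large $p$, there is a prior $\pi_\mu$ on symmetric matrices with $\|D\|\le1$ that has the following properties.*

*(a) Each $D$ in the support has one nonzero eigenvalue for each nonzero atom of $\mu$, and no others. Uniformly over the support, these eigenvalues converge to the atoms, and the squared projections of $v_0$ on their eigenvectors converge to the masses.*

*(b) Let $\mathbb P_\mu$ be the marginal law of $\Xi$. If $m_j(\mu)=m_j(\mu')$ for all $j\le k$, then*
$$\limsup\operatorname{TV}(\mathbb P_\mu,\mathbb P_{\mu'})\le3^kL^{(k+1)/2}\,|m_{k+1}(\mu)-m_{k+1}(\mu')|.$$

*(c) If $\widehat\theta$ is a statistic with $\widehat\theta\perp v_0$ and $\|\widehat\theta\|\le1$, then $\|D\widehat\theta\|\to0$ in probability.*

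The proof is in Appendix D. The prior is chosen so that the unknown directions can be integrated out in closed form. By Proposition 2, the order $p^{k/(k+1)}$ cannot be increased.

We apply the proposition to the following pairs of measures. Given nodes $z_1<\dots<z_{k+2}$, put $a_j=\prod_{l\ne j}|z_j-z_l|^{-1}$ and $\Omega=\frac12\sum_ja_j$. The *alternating pair* on these nodes is
$$\mu=\frac1\Omega\sum_{j\text{ odd}}a_j\delta_{z_j},\qquad \mu'=\frac1\Omega\sum_{j\text{ even}}a_j\delta_{z_j}.$$
Up to sign, $\Omega(\mu-\mu')$ is the divided difference of order $k+1$. Thus $\mu$ and $\mu'$ are probability measures, and
$$m_j(\mu)=m_j(\mu')\quad(j\le k),\qquad |m_{k+1}(\mu)-m_{k+1}(\mu')|=1/\Omega.\tag{2}$$

### 3.2 Necessary sample size

**Theorem 2 (Lower bound for every convexification).** *Fix $r\ge2$ and $L>0$, and suppose that $n\le Lp^{1-1/(2r)}$. Every convexification $F$ with bound $K$ satisfies*
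$$\liminf\operatorname{Err}(F,\mathcal Q_r)\ge c(r,K,L)>0.$$
*In particular, $\operatorname{Err}(R_\Delta^+,\mathcal P_r)\to0$ if and only if $n\gg p^{1-1/(2r)}$.*

The proof, in Appendix E, compares two situations. In one, a fixed share of the predictor lies along a direction of weak negative curvature. Convexity then forces $F$ to exceed $R_\Delta$ on average. In the other, a tiny share lies along a direction of strong negative curvature. An estimable $F$ must then stay close to $R_\Delta$ on average, because the predictor is close to one for which that direction is invisible. Proposition 3 shows that the data cannot separate the two situations.

The same obstruction applies to worst-case risks over arbitrary classes of test distributions.

**Corollary 1 (Arbitrary out-of-distribution classes).** *For every $r\ge2$ and $K>0$ there is $\gamma_0$ such that the following holds for each fixed $\gamma\ge\gamma_0$. Assign to each $P\in\mathcal Q_r$ a class of test distributions, with measurable worst-case risk $W_P$. Suppose that*

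- *$W_P\ge\frac12R_++\frac\gamma2R_\Delta$, with equality for aligned environments;*
- *$W_P(\beta)\le\frac12R_+(\beta)+\frac\gamma2K$ for $\|\beta\|\le2$.*

*If $n\le p^{1-1/(2r)}$, then $\liminf\operatorname{Err}(W,\mathcal Q_r)>0$.*

One might hope to find a good predictor without being able to evaluate it. For $W_\gamma$, this is not possible either.

**Theorem 3 (Lower bound for prediction).** *Fix $r\ge2$, $\gamma>0$ and $L>0$. If $n\le Lp^{1-1/(2r)}$, then*
$$\liminf\ \inf_{\widehat\beta}\ \sup_{P\in\mathcal Q_r}\operatorname{Reg}_P(\widehat\beta)>0.$$
*The infimum is over all estimators with values in $\mathbb R^p$. The conclusion persists if the benchmark may use only the first covariate.*

The proof is in Appendix F.

### 3.3 Illustrative example

Consider one shift direction in each environment, as in the non-aligned example of Berarducci et al. (2026). The alternating pair on $-\frac12,-\frac14,0,\frac14,\frac12$ is
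$$\mu=\tfrac18\delta_{-1/2}+\tfrac34\delta_0+\tfrac18\delta_{1/2},\qquad \mu'=\tfrac12\delta_{-1/4}+\tfrac12\delta_{1/4}.$$
The first three moments of both measures are $0,\frac1{16},0$. Under either prior, both training risks of $\beta=v_0$ tend to $2$.

The guarantee $W_\gamma(v_0)$ tends to $2+\gamma/16$ under $\pi_\mu$ and to $2+\gamma/8$ under $\pi_{\mu'}$. The best coefficient for a predictor using only $X_1$ tends to $(3+\gamma/16)^{-1}$ and $(3+\gamma/8)^{-1}$, respectively. By Proposition 3, no test can reliably tell these cases apart when $n\ll p^{3/4}$. When $n\gg p^{3/4}$, the statistic $\widehat N_4$ separates them.

### 3.4 Comparison with the best convexification

When consistency is out of reach, the choice of convexification does affect the size of the error. Let $T_k$ be the Chebyshev polynomial of degree $k$, and put
$$\epsilon_k=\max_{0\le y\le1}\frac{y}{1+T_k(1+2y)},\qquad \alpha_k=\min_{\deg q\le k}\ \max_{|x|\le1}\big||x|-q(x)\big|.$$

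**Theorem 4 (Smallest limiting error).** *Fix $k\ge1$ and suppose that $p^{1-1/k}\ll n\ll p^{1-1/(k+1)}$.*

1. *Every convexification satisfies $\liminf\operatorname{Err}(F,\mathcal Q_{\lceil k/2\rceil+1})\ge\epsilon_k$.*
2. *The spectral convexification $F_k$ defined by*
$$\phi_k(x)=\max\{0,\ x,\ x+\epsilon_k(T_k(1-2x)-1)\}$$
*satisfies $\operatorname{Err}(F_k,\mathcal Q)\to\epsilon_k$.*
3. *The absolute value satisfies $\operatorname{Err}(R_\Delta^+,\mathcal Q)\to\alpha_k$.*

The proof is in Appendix G, which also shows that
$$k^2\epsilon_k\to\tfrac12\max_{s>0}(s/\cosh s)^2\approx0.22 .$$
In contrast, $k\alpha_k$ tends to Bernstein's constant, approximately $0.28$ (Bernstein, 1914). The error can thus be reduced from order $1/k$ to order $1/k^2$, and no further. The gain comes with a more conservative guarantee, since $\phi_k(-1)$ grows exponentially in $k$.

## 4 Conclusion

For admissible environments whose Gram matrices differ in fixed rank $r\ge2$, evaluating the convexified risk difference has sample size threshold $p^{1-1/(2r)}$. This improves on the plug-in estimator, and no convexification in the sense of Definition 2 has a lower threshold. The non-convex quantity $|R_\Delta(\beta)|$ can be estimated at a dimension-free rate, so the cost is due to convexity.

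A factor $\log p$ remains between our bounds for prediction. The upper bounds assume risk invariance at $\beta^\star$, and we do not address the computation of the predictor in Theorem 1. The lower bounds use shifts whose effects spread over many covariates, so sparsity of $G_\Delta$ may allow smaller samples.

## A Bias of the plug-in estimator

We use the following fact here and in Appendix D (Davidson and Szarek, 2001). For $a\le b$, the singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt a+s$ of $\sqrt b$ with probability at least $1-2e^{-s^2/2}$.

*Proof of Proposition 1.* Given the covariates, $\widehat\beta^\star$ is linear in the responses and has mean zero. Jensen's inequality and rotation invariance give
$$\mathbb E\,\mathbb R_\Delta^+(\beta)\ge\mathbb E\,\beta^t|\mathbb G_\Delta|\beta=p^{-1}\mathbb E\operatorname{tr}|\mathbb G_\Delta| .$$
We have $\mathbb E\operatorname{tr}\mathbb G_\Delta^2=2p(p+1)/n$. The rank of $\mathbb G_\Delta$ is at most $\min(p,2n)$, so the singular value bound gives
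$$\mathbb E\operatorname{tr}\mathbb G_\Delta^4\le C\min(p,n)\max\{(p/n)^2,(p/n)^4\}.$$
The claim follows from Hölder's inequality in the form $\mathbb E\operatorname{tr}|\mathbb G_\Delta|\ge(\mathbb E\operatorname{tr}\mathbb G_\Delta^2)^{3/2}(\mathbb E\operatorname{tr}\mathbb G_\Delta^4)^{-1/2}$. ∎

## B Variance of the moment estimators

*Proof of Proposition 2.* Write $\mathbb M_i=M_\Delta+\Theta_i$. The fourth moment condition gives $\|M_\Delta\|\le\sqrt\kappa$ and
$$\mathbb E(a^t\Theta_ia')^2\le2\kappa\|a\|^2\|a'\|^2,\qquad \mathbb E\|\Theta_ia'\|^2\le2\kappa(p+1)\|a'\|^2 .$$
The second bound follows by summing the first over a basis.

Expanding the product writes $a^t(\widehat N_j-N_j)a'$ as a sum of $2^j-1$ terms. A term with $l$ random factors is the average, over distinct indices, of
$$a_1^t\Theta_{i_1}C_1\Theta_{i_2}\cdots C_{l-1}\Theta_{i_l}a_2 .$$
The vectors $a_1,a_2$ and the matrices $C_s$ are deterministic, with norms bounded in terms of $j$ and $\kappa$.

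By independence, we may apply the second bound $l-1$ times and the first once. Each summand therefore has second moment at most $Cp^{l-1}$. Summands with different index sets are uncorrelated, so their average has second moment at most $Cp^{l-1}/\binom nl$. ∎

## C Sufficient sample size

*Proof of Theorem 1.* Let $\mathcal M$ be the weakly compact set of nonnegative measures on $[-1,1]$ with at most $r$ atoms and mass at most $4$. Suppose that $\nu,\nu'\in\mathcal M$ share the moments $m_1,\dots,m_{2r}$. The signed measure $x(\nu-\nu')$ has at most $2r$ atoms and annihilates all polynomials of degree below $2r$, so it vanishes. Since $\phi(0)=0$, it follows that $\int\phi\,d\nu=\int\phi\,d\nu'$.

By compactness, $\int\phi\,d\nu=H(m_1(\nu),\dots,m_{2r}(\nu))$ for a continuous function $H$. Extend $H$ to a continuous function with compact support on $\mathbb R^{2r}$.

For $\|\beta\|\le1$, the spectral measure of $G_\Delta$ at $u$, with any atom at zero removed, lies in $\mathcal M$. By (1),
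$$F_P(\beta)=H(\bar\beta^tN_1\bar\beta,\dots,\bar\beta^tN_{2r}\bar\beta).$$
Replace each $N_j$ by $\widehat N_j$. Since $H$ is bounded and uniformly continuous, Proposition 2 proves part 1.

For part 2, split the data into $\lceil24\log p\rceil$ blocks of equal size. On each block compute $\widehat N_1,\dots,\widehat N_{2r}$ and the empirical version of $M_+$. Every entry has standard deviation at most some $s_p\to0$. By Chebyshev's and Hoeffding's inequalities, the median of an entry over the blocks has error at most $2s_p$ with probability at least $1-p^{-3}$.

A union bound controls all entries, and hence all the quadratic forms uniformly over $\|\beta\|_1\le1$. This gives a uniformly consistent estimate of $W_\gamma$ on that ball. Its minimizer has excess risk tending to zero in probability, uniformly over $\mathcal P_r$. The excess risk is bounded, so it also tends to zero in mean. ∎

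## D Indistinguishable shifts of bounded rank

*Proof of Proposition 3.* We use nearly Gaussian vectors in place of a uniform orthonormal frame, a device familiar from spherical integrals (Guionnet and Maïda, 2005). Put $d=p-1$, and note that $n\to\infty$ and $n/d\to0$.

**The prior.** Let $\mu$ have $m+1$ atoms. Choose a symmetric matrix $A$, indexed by $0,\dots,m$, whose eigenvalues are the atoms and for which $\phi(A)_{00}=\int\phi\,d\mu$ for all $\phi$. The matrix $B=(I+A/2)^{-1}-I$ has eigenvalues in $(-\frac13,1)$. After a rotation of the last $m$ coordinates,
$$B=\begin{bmatrix}b_0&c^t\\ c&\operatorname{diag}(b_1,\dots,b_m)\end{bmatrix}.$$

For $V=(V_1,\dots,V_m)\in\mathbb R^{d\times m}$, put $U=\operatorname{diag}(1,V)\in\mathbb R^{p\times(m+1)}$. On the set
$$\mathcal G=\{V:\|V^tV-I\|\le(n/d)^{1/4}\},$$
define $D$ by $(I+D/2)^{-1}=I+UBU^t$. Give $V$ the density proportional to
$$\mathbf 1_{\mathcal G}(V)\,e^{-d\|V\|_F^2/2}\det(I+UBU^t)^{-n/2}.$$

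Write $U=U_0(U^tU)^{1/2}$. The columns of $U_0$ are orthonormal, and the first is $v_0$. Then $D=U_0A_VU_0^t$, where
$$(I+A_V/2)^{-1}=I+(U^tU)^{1/2}B(U^tU)^{1/2}.$$
Thus $A_V$ has exactly the rank of $A$, and $A_V\to A$ uniformly on $\mathcal G$. The eigenvalues of $A$ are simple and lie in $(-1,1)$. This proves (a), and also that $\|D\|\le1$ for large $p$.

**A reference law.** Write $\Xi=(\mathbf x,\mathbf Z)$, where $\mathbf x$ is the first column. Put
$$\Gamma=\mathbf Z\mathbf Z^t/d,\qquad H_i=dI+b_i\mathbf Z^t\mathbf Z .$$
The determinant in the prior cancels the determinant in the likelihood. The joint law $\mathbb T$ of $(V,\mathbf x,\mathbf Z)$ therefore has density proportional to
$$\mathbf 1_{\mathcal G}\exp\Big(-\tfrac12\Big[\|\mathbf Z\|_F^2+(1+b_0)\|\mathbf x\|^2+\sum_{i=1}^m\big(V_i^tH_iV_i+2c_i\mathbf x^t\mathbf ZV_i\big)\Big]\Big).\tag{3}$$

For $x$ near $1$, define
$$f_\mu(x)=1+b_0-\sum_{i=1}^m\frac{c_i^2x}{1+b_ix}.$$
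With $\zeta=1/x-1$, the Schur complement formula for $(x^{-1}I+B)^{-1}$ gives
$$f_\mu(x)=\frac1{s_\mu(\zeta)}-\zeta,\qquad s_\mu(\zeta)=\int\frac{d\mu(\lambda)}{\zeta+(1+\lambda/2)^{-1}}=\sum_{j\ge0}(-\zeta)^j\!\int(1+\lambda/2)^{j+1}d\mu(\lambda).\tag{4}$$
In particular, $s_\mu(0)\in[\frac12,\frac32]$ and $f_\mu(1)\ge\frac23$.

Let $\mathcal H=\{\|\Gamma-I\|\le5\sqrt{n/d}\}$. For large $p$, on $\mathcal H$ we have $H_i\succeq\frac d2I$ and $f_\mu(\Gamma)\succeq\frac12I$. Define a law $\mathbb S$ by sampling in the following order:

1. $\mathbf Z$ is standard Gaussian, conditioned on $\mathcal H$;
2. $\mathbf x\mid\mathbf Z\sim\mathcal N(0,f_\mu(\Gamma)^{-1})$;
3. $V_i=-c_iH_i^{-1}\mathbf Z^t\mathbf x+H_i^{-1/2}g_i$, with fresh independent $g_i\sim\mathcal N(0,I_d)$.

We have $\mathbf ZH_i^{-1}\mathbf Z^t=\Gamma(I+b_i\Gamma)^{-1}$ and $\det(H_i/d)=\det(I+b_i\Gamma)$. The exponent in the density of $\mathbb S$ is therefore the one in (3), and only the determinants differ:
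$$\frac{d\mathbb T(\cdot\mid\mathcal H)}{d\mathbb S}\ \propto\ \mathbf 1_{\mathcal G}\,e^{-\operatorname{tr}h(\Gamma)},\qquad h(x)=\tfrac12\log f_\mu(x)+\tfrac12\sum_{i=1}^m\log(1+b_ix).\tag{5}$$

**The two laws are close.** We need three facts.

First, $\mathbb T(\mathcal H)\to1$. Given $V$, the row covariance of $\mathbf Z$ is the identity outside an $m$-dimensional subspace and has norm at most $\frac32$. Hence $\mathbf Z\mathbf Z^t$ is the Gram matrix of an $n\times(d-m)$ standard Gaussian matrix, plus a term of norm $O_P(n)$. The singular value bound with $s=\sqrt n$ gives $\|\Gamma-I\|\le4\sqrt{n/d}+O_P(n/d)$. The same bound shows that $\mathcal H$ has probability tending to one for a standard Gaussian $\mathbf Z$.

Second, $\mathbb S(\mathcal G)\to1$. Under $\mathbb S$ we have $\|\mathbf x\|=O_P(\sqrt n)$ and $\|H_i^{-1}\mathbf Z^t\|=O(d^{-1/2})$. The matrix $H_i^{-1/2}-d^{-1/2}I$ has rank at most $n$ and norm $O(d^{-1/2})$. Therefore
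$$\|V_i-g_i/\sqrt d\|=O_P(\sqrt{n/d}),\tag{6}$$
and so $\|V^tV-I\|=O_P(\sqrt{n/d})$.

Third, the exponential factor in (5) is nearly constant. Choose a Lipschitz function $\tilde h$ on $\mathbb R$ that equals $h(s^2)$ near $s=1$. Let $T$ be the sum of $\tilde h$ over the $n$ singular values of $\mathbf Z/\sqrt d$. Then $T=\operatorname{tr}h(\Gamma)$ on $\mathcal H$. Singular values are jointly $1$-Lipschitz in the Frobenius norm, so $T$ is $C\sqrt{n/d}$-Lipschitz in $\mathbf Z$. For standard Gaussian $\mathbf Z$, Gaussian concentration and Jensen's inequality give
$$\mathbb E\big(e^{-(T-\mathbb ET)}-1\big)^2\le e^{2C^2n/d}-1\to0.$$

It follows that $\mathbf 1_{\mathcal G}e^{-(T-\mathbb ET)}\to1$ in $L^1(\mathbb S)$. Together with (5) and the first fact, this proves
$$\operatorname{TV}(\mathbb T,\mathbb S)\to0.\tag{7}$$

**Proof of (b).** Put $\Delta=m_{k+1}(\mu)-m_{k+1}(\mu')$. By (4),
$$s_\mu(\zeta)-s_{\mu'}(\zeta)=(-\zeta)^k2^{-k-1}\Delta+O(\zeta^{k+1}).$$
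Since $s_\mu(0)\ge\frac12$, as $x\to1$ we get
$$\big|f_{\mu'}(x)/f_\mu(x)-1\big|\le(2^{-k}|\Delta|+o(1))\,|x-1|^k.$$

The reference laws for $\mu$ and $\mu'$ have the same marginal for $\mathbf Z$. Let $t_1,\dots,t_n$ be the values of $f_{\mu'}/f_\mu$ at the eigenvalues of $\Gamma$. The Kullback–Leibler divergence between the two conditional laws of $\mathbf x$ is
$$\tfrac12\sum_l(t_l-1-\log t_l)\le\tfrac12\sum_l(t_l-1)^2 .$$
By Pinsker's inequality, their total variation distance is at most
$$\tfrac12\sqrt n\,(2^{-k}|\Delta|+o(1))\,(5\sqrt{n/d})^k .$$
Since $n^{k+1}/d^k\to L^{k+1}$, (b) follows from (7).

**Proof of (c).** Identify $\widehat\theta$ with its last $d$ coordinates. On $\mathcal G$, we have $\|D\widehat\theta\|\le2\|V^t\widehat\theta\|$. Under $\mathbb S$, the $g_i$ are independent of $\widehat\theta$, so (6) gives $V^t\widehat\theta\to0$ in probability. By (7), the same holds under $\mathbb T$. ∎

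## E Lower bound for every convexification

Write $F_D$ for $F_{Q_D}$. To cover Corollary 1, we assume only that $F_D+\rho\|\cdot\|^2$ is convex on the ball of radius $2$, for some $\rho\in[0,1]$. Theorem 2 is the case $\rho=0$.

An *instance* is a pair $(D,v)$ with $\|v\|\le1$. The statistician sees $(\Xi,v)$ and estimates $F_D(v)\in[-1,K]$. Suppose that an estimator has mean absolute error at most $\delta$ on all instances considered. We may clip it to $[-1,K]$. For any two priors on instances,
$$|\mathbb E_\pi F_D(v)-\mathbb E_{\pi'}F_D(v)|\le2\delta+(K+1)\operatorname{TV},\tag{8}$$
where TV is the distance between the two laws of $(\Xi,v)$.

Call a prior *invariant* if it is unchanged by $(D,v)\mapsto(ODO^t,Ov)$ for every orthogonal $O$. Let $\Pi_\mu$ be the law of $(ODO^t,Ov_0)$, where $D\sim\pi_\mu$ and $O$ is independent and Haar distributed. This prior is invariant. Its observation $(\Xi O^t,Ov_0)$ is a randomized function of $\Xi$, so the bound in Proposition 3(b) still applies.

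Let $v_-$ be the projection of $v$ on the negative eigenspace of $D$, and put $v_+=v-v_-$.

**Lemma 1.** *For every instance,*
$$F_D(v)\le F_D(v_+)+(K+1)\|v_-\| .$$
*Under every invariant prior,*
$$\mathbb EF_D(v)\ge\mathbb E\big[v^tD_+v-\rho\|v_-\|^2\big].$$

*Proof.* Note that $F_D(v_+)\ge v_+^tDv_+=v^tD_+v\ge0$. If $s=\|v_-\|>0$, then $v=(1-s)v_++s(v_++v_-/s)$, and the last point has norm at most $\sqrt2$. Convexity of $F_D+\rho\|\cdot\|^2$ gives
$$F_D(v)\le(1-s)F_D(v_+)+sK+\rho s(1-s),$$
which proves the first claim.

The orthogonal map that changes the sign of the negative eigenspace fixes $D$ and sends $v$ to $v_+-v_-$. An invariant prior is a mixture of uniform laws on orbits, so $(D,v)$ and $(D,v_+-v_-)$ have the same law. The second claim follows by taking expectations in
$$F_D(v_+)\le\tfrac12F_D(v)+\tfrac12F_D(v_+-v_-)+\rho\|v_-\|^2 .\qquad∎$$

The next lemma rests on the standard fact that a weak spike in a random direction cannot be detected (see Onatski et al., 2013).

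**Lemma 2.** *Let $n\ll p$, and suppose that an estimator has error at most $\delta$ on $\mathcal Q_r$. Under every invariant prior with $Q_D\in\mathcal Q_r$,*
$$\mathbb EF_D(v_+)\le\mathbb E\,v^tD_+v+2\delta+o(1).$$

*Proof.* The instance $(D_+,v_+)$ is aligned, so $F_{D_+}(v_+)=v^tD_+v$. By (8), it suffices to show that the random instances $(D,v_+)$ and $(D_+,v_+)$ give observations at distance $o(1)$.

By convexity of total variation, we may treat one orbit at a time. There is nothing to prove if $D\succeq0$. Otherwise $D=D_+-yww^t$, with $0<y\le1$ and $\|w\|=1$. The vector $w$ lies in the orthogonal complement of $v_+$ and the range of $D_+$. This complement has dimension $d'\ge p-r$.

Before applying the Haar rotation, we may rotate this complement at random without changing either law. This makes $w$ uniform on its unit sphere and leaves $D_+$ and $v_+$ fixed. For an independent copy $w'$, the chi-squared divergence from the aligned model satisfies
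$$1+\chi^2=\mathbb E\Big(1-\frac{y^2\langle w,w'\rangle^2}4\Big)^{-n/2}\le\mathbb E\,e^{n\langle w,w'\rangle^2/4}\le\Big(1-\frac n{2d'}\Big)^{-1/2}.$$
The last step holds because the even moments of $\langle w,w'\rangle$ are at most those of $\mathcal N(0,1/d')$. The bound tends to one uniformly over orbits. ∎

*Proof of Theorem 2.* More data cannot increase the minimax error, so take $n=\lceil Lp^{1-1/(2r)}\rceil$ and $k=2r-1$. For a small fixed $\eta>0$, let $\mu,\mu'$ be the alternating pair on
$$z_1=-\tfrac12,\qquad z_j=(j-3)\eta\quad(2\le j\le2r+1).$$
Since $z_3=0$, each measure has exactly $r$ nonzero atoms, one of which is negative. Both priors are therefore supported on $\mathcal Q_r$ for large $p$.

As $\eta\to0$, we have $a_1\asymp1$ and $a_j\asymp\eta^{-(2r-1)}$ for $j\ge2$, with constants depending only on $r$. The masses $\omega=\mu\{-\frac12\}$ and $\omega'=\mu'\{-\eta\}$ thus satisfy
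$$\omega\asymp\Omega^{-1}\asymp\eta^{2r-1},\qquad\omega'\asymp1.\tag{9}$$

Let $m_1$ be the common mean of $\mu$ and $\mu'$. The second part of Lemma 1 and Proposition 3(a) give
$$\mathbb E_{\Pi_{\mu'}}F_D(v)\ge m_1+(\eta-\rho)\omega'-o(1).$$
The first part of Lemma 1, Lemma 2 and Proposition 3(a) give
$$\mathbb E_{\Pi_\mu}F_D(v)\le m_1+\tfrac12\omega+(K+1)\sqrt\omega+2\delta+o(1).$$
Combining these with (8), (2) and Proposition 3(b) yields
$$4\delta\ge(\eta-\rho)\omega'-\tfrac12\omega-(K+1)\big(\sqrt\omega+3^{2r-1}L^r/\Omega\big)-o(1).$$
If $\rho\le\eta/2$, then (9) shows that the right-hand side is at least
$$c_r\eta-C_{r,K,L}\,\eta^{r-1/2}-o(1).$$
Because $r\ge2$, a sufficiently small $\eta=\eta(r,K,L)$ makes the limit positive. This proves the lower bound.

If $n/p^{1-1/(2r)}$ does not tend to infinity, the bound applies along a subsequence. Together with Theorem 1, this proves the equivalence. ∎

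*Proof of Corollary 1.* Put $F_P=(2W_P-R_+)/\gamma$. This function dominates $R_\Delta$, equals it for aligned pairs, and is at most $K$ on the ball of radius $2$. The function $W_P$ is a supremum of convex risks, and $G_+\preceq7I$ on $\mathcal Q$. Hence $F_P+(7/\gamma)\|\cdot\|^2$ is convex.

The preceding proof applies once $\gamma\ge14/\eta(r,K,1)$. Since $R_+(\beta)$ can be estimated with error $O(n^{-1/2})$, the lower bound transfers from $F$ to $W$. ∎

## F Lower bound for prediction

*Proof of Theorem 3.* Take $n$, $\mu$ and $\mu'$ as in the proof of Theorem 2, and use the unrotated priors $\pi_\mu,\pi_{\mu'}$. By (9) and Proposition 3(b), we can fix $\eta$ so that $\eta\omega'>\omega/2$ and $\limsup\operatorname{TV}(\mathbb P_\mu,\mathbb P_{\mu'})\le\frac12$.

Under $Q_D$,
$$W_\gamma(\beta)=(1-\beta_1)^2+2\|\beta\|^2+\tfrac12\beta^t(D+\gamma|D|)\beta .$$
If $\|\beta\|>1$, this exceeds $W_\gamma(0)=1$. We may therefore assume that $\|\widehat\beta\|\le1$.

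Write $\widehat\beta=\widehat\beta_1v_0+\widehat\theta$ with $\widehat\theta\perp v_0$. By Proposition 3(c), $\||D|\widehat\theta\|=\|D\widehat\theta\|\to0$ in probability. Put
$$\sigma_\mu=3+\tfrac12\int(x+\gamma|x|)\,d\mu\ \ge2 .$$
Proposition 3(a) and bounded convergence give
$$\mathbb E_\mu W_\gamma(\widehat\beta)\ge\mathbb E_\mu\big[1-2\widehat\beta_1+\sigma_\mu\widehat\beta_1^2\big]-o(1).$$
The benchmark $v_0/\sigma_\mu$ has worst-case risk $1-1/\sigma_\mu+o(1)$. The average regret under $\pi_\mu$ is thus at least $2\,\mathbb E_\mu(\widehat\beta_1-1/\sigma_\mu)^2-o(1)$. The same argument applies to $\mu'$.

Integrate $2(x-a)^2+2(x-b)^2\ge(a-b)^2$ against the common part of the two laws. The two average regrets then sum to at least
$$\tfrac12(1/\sigma_\mu-1/\sigma_{\mu'})^2-o(1).$$
This is bounded away from zero because $\sigma_{\mu'}-\sigma_\mu=\gamma(\eta\omega'-\omega/2)>0$. ∎

## G Smallest limiting error

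*Proof of Theorem 4.* Since $n\ll p^{k/(k+1)}$, we may enlarge the sample and apply Proposition 3 with an arbitrarily small fixed $L$. The total variation term in (8) is then arbitrarily small.

**Lower bound in part 1.** Let $0=x_0<\dots<x_k=1$ satisfy $T_k(1-2x_j)=(-1)^j$. Fix $y\in(0,1]$ and $\theta\in(0,1)$. Take the alternating pair on the nodes $-\theta y,\theta x_0,\dots,\theta x_k$.

The measure $\mu'$ has no negative atom. The measure $\mu$ has one, of mass $\omega$. Each has at most $\lceil k/2\rceil+1$ nonzero atoms. Integrating $T_k(1-2x/\theta)$ against both gives
$$\omega T_k(1+2y)-(1-\omega)=1,\qquad\text{so}\qquad\omega=\frac2{1+T_k(1+2y)} .$$

Under $\Pi_{\mu'}$ the environments are aligned, so $\mathbb EF_D(v)\to m_1$, the common mean of the two measures. Under $\Pi_\mu$, Lemma 1 gives $\mathbb EF_D(v)\ge m_1+\theta y\omega-o(1)$. By (8), the limiting error is at least $\theta y\omega/2$. Let $\theta\to1$ and maximize over $y$.

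**Lower bound in part 3.** Let $q$ be the best approximation to $|x|$ of degree at most $k$. By the alternation theorem, $|x|-q(x)$ takes the values $\pm\alpha_k$ alternately at $k+2$ points. The alternating pair on those points satisfies $\big|\int|x|\,d(\mu-\mu')\big|=2\alpha_k$. Shrink the nodes by a factor $\theta<1$, apply Proposition 3 and (8), and let $\theta\to1$.

**Upper bounds.** On $\mathcal Q$ we have $u=\beta$. For a polynomial $q=\sum_{j\le k}q_jx^j$, consider the estimator
$$q_0\|\beta\|^2+\sum_{j=1}^kq_j\,\bar\beta^t\widehat N_j\bar\beta .$$
By (1) and Proposition 2, it estimates $\beta^t\phi(D)\beta$ with error at most $\max_{[-1,1]}|\phi-q|+o(1)$. This completes part 3.

For part 2, take $q(x)=x+\epsilon_kT_k(1-2x)$, so that $\phi_k=\max\{0,x,q-\epsilon_k\}$. On $[0,1]$ we have $|T_k(1-2x)|\le1$. Hence $\phi_k(x)=x$ and $|\phi_k-q|\le\epsilon_k$ there. On $[-1,0]$, the definition of $\epsilon_k$ gives $q+\epsilon_k\ge0$, so $q-\epsilon_k\le\phi_k\le q+\epsilon_k$. Thus $F_k$ is a spectral convexification with limiting error at most $\epsilon_k$. Part 1 gives equality.

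**Growth of $\epsilon_k$.** Substituting $y=\sinh^2(s/k)$ gives
$$k^2\epsilon_k=\max_{0\le s\le k\operatorname{arsinh}1}\frac{k^2\sinh^2(s/k)}{2\cosh^2s}.$$
The function being maximized converges locally uniformly to $s^2/(2\cosh^2s)$. For $k\ge2$ it is at most $2\sinh^2(s/2)/\cosh^2s$, which vanishes at infinity. The maxima therefore converge to the limit stated in Section 3.4. ∎
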